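# A 7/4 Lower Bound for Cost-Preserving Rounding of Bounded Degree Spanning Trees

Claude

*Autonomous unpublished manuscript*

In the *Minimum Bounded Degree Spanning Tree* problem, one looks for a cheapest spanning tree with degrees at most $B$. Singh and Lau [2015] round any fractional spanning tree with degrees at most an integer $B$ to a tree with degrees at most $B+1$, at no increase in cost. We ask how much larger the fractional degrees can be allowed to be. For every integer $B\ge 3$ and every $\varepsilon>0$, we construct a series-parallel graph with edge costs in which a convex combination of minimum spanning trees has all degrees at most $B+\frac14+\varepsilon$, while every minimum spanning tree has a vertex of degree $B+2$. Hence the best additive degree error of cost-preserving rounding, which is at most $2$, is at least $7/4$. The construction comes from unsatisfiable tree formulas, and we show that $7/4$ is the exact limit of these formulas. We also consider the $\pm1$ guarantee for simultaneous lower and upper bounds. When cost is measured against the linear program, this guarantee fails for bounds on disjoint pairs of vertices, and for partition matroids with each element in at most two constraints. In both settings the optimal error is exactly two.

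Additional Key Words and Phrases: Spanning trees, bounded degree, integrality gap, matroids, unsatisfiable formulas.

## 1. INTRODUCTION

An instance of the *Minimum Bounded Degree Spanning Tree* (MBDST) problem consists of a graph $G=(V,E)$, edge costs $c$, and an integer bound $B_v$ for each vertex $v$. The goal is a cheapest spanning tree $T$ with $d_T(v)\le B_v$ for all $v$. The standard linear programming relaxation minimizes $c(x)$ over the *fractional spanning trees* $x$, that is, the convex combinations of spanning trees, subject to $x(\delta(v))\le B_v$. Here $\delta(v)$ is the set of edges at $v$, and $x(F)=\sum_{e\in F}x_e$. Singh and Lau [2015] proved that every feasible $x$ can be rounded to a tree $T$ with $c(T)\le c(x)$ and $d_T(v)\le B_v+1$ for all $v$.

The additive one cannot be removed. However, a tree that may use degree $B+1$ is being compared with a relaxation that may use only degree $B$, and one can ask for a stronger benchmark.

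QUESTION 1.1. *For which $\alpha\in[0,1]$ can every fractional spanning tree with degrees at most $B+\alpha$ be rounded, at no increase in cost, to a spanning tree with degrees at most $B+1$?*

Let $\mathrm{OPT}_B$ be the optimum under the uniform bound $B$. By convexity, a positive answer for $\alpha$ gives a tree of degree at most $B+1$ and cost at most $(1-\alpha)\mathrm{OPT}_B+\alpha\,\mathrm{OPT}_{B+1}$. The theorem of Singh and Lau is the case $\alpha=0$. Our main result excludes every $\alpha>1/4$ when $B\ge3$.

THEOREM 1.2. *For every integer $B\ge3$ and every $\varepsilon>0$, there is a bipartite series-parallel graph with nonnegative edge costs such that*

(1) *some convex combination $x$ of minimum spanning trees has $x(\delta(v))\le B+\frac14+\varepsilon$ for all $v$, and*

(2) *every minimum spanning tree has a vertex of degree $B+2$.*

*Moreover, for each fixed such $B$ and $\varepsilon$, given an arbitrary graph with costs and a point $x$ as in (1), it is NP-hard to decide whether some minimum spanning tree has all degrees at most $B+1$.*

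Let $\rho$ be the infimum of all $r$ such that every fractional spanning tree $x$, under any costs, can be rounded to a tree with $c(T)\le c(x)$ and $d_T(v)\le x(\delta(v))+r$ for all $v$. The theorem of Singh and Lau with $B_v=\lceil x(\delta(v))\rceil$ gives $\rho\le2$. This pays one unit for the ceiling and another for the rounding. Theorem 1.2 shows that most of the combined loss is unavoidable:

$$7/4\le\rho\le2 .$$

We do not close this gap, but we prove that the formulas behind our construction cannot give more than $7/4$ (Theorem 4.4).

Singh and Lau also treat integer lower and upper bounds together, and violate each by at most one. With upper bounds alone, their guarantee extends to any matroid and any family of constraints in which each element appears at most twice [Király et al. 2012]. Our second result shows that the two-sided rounding guarantee has no such extension.

THEOREM 1.3.

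(1) *There are a partition matroid with costs, sixteen sets with each element in at most two of them, and a point $x$ of the base polytope with $x(S)$ integral for each of these sets, such that every basis $T$ with $c(T)\le c(x)$ has $\big||T\cap S|-x(S)\big|\ge2$ for one of the sets $S$.*

(2) *The same holds for the spanning trees of a graph on 40 vertices, where the sets are the cuts $\delta(\{a,b\})$ of sixteen disjoint pairs of nonadjacent vertices.*

Error two can always be achieved in these settings (Lemma 5.2), so Theorem 1.3 is tight. Both of our theorems use edge costs, and both measure cost against the linear program.

### 1.1. Techniques

Put $y_e=1-x_e$, and call $y(\delta(v))$ the *weight* of the vertex $v$. If a tree contains every edge at $v$, then $d_T(v)$ exceeds $x(\delta(v))$ by exactly the weight of $v$. We choose the costs so that a minimum spanning tree amounts to a list of independent choices. The requirement that some edge at $v$ be missing is then a clause. Each literal occurs at most twice, because an edge has two endpoints. We therefore need an unsatisfiable formula of this kind in which every clause is heavy.

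Two operations are used. *Forcing* takes a vertex whose edges are known to be in the tree, and offers a choice between one more edge at that vertex and a new edge elsewhere. A tree that avoids the violation must take the new edge, whose weight then counts at both of its endpoints. Repeated forcing follows a Fibonacci recurrence and proves $\rho\ge(1+\sqrt5)/2$.

*Branching* lets the tree choose which endpoint of a known edge receives additional weight. We alternate the two operations, and bias each branching so that both outcomes leave the same total weight for the next round. If the target weight is $t$, this total grows by $2(7/4-t)$ per round. The construction therefore finishes whenever $t<7/4$.

With lower bounds present, an element known to be absent is as useful as one known to be present. This is what allows the error to reach two in Theorem 1.3.

### 1.2. Related Work

Fürer and Raghavachari [1994] obtained degree $B+1$ without costs. Goemans [2006] obtained degree $B+2$ with optimal cost, and Singh and Lau [2015] improved this to $B+1$. Graphs that have a fractional Hamiltonian path but no integral one show that $\rho\ge1$. We know of no larger published lower bound for spanning trees.

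The closest bound we know concerns partition matroids. Wdowinski [2024] constructs edge-colored multigraphs of maximum degree $D$, with color classes of size at least $2D-1$, in which no matching uses every color. In our terms, this gives an error approaching $3/2$ for a partition matroid on the edges of a multigraph.

Suppose now that each element lies in at most $\Delta$ constrained sets. Bansal et al. [2008] obtained error $\Delta-1$ for spanning trees with upper bounds. Király et al. [2012] obtained, for all matroids, error $\Delta-1$ with one-sided bounds and $2\Delta-1$ with two-sided bounds. All of these proofs compare cost with the linear program. Bérczi et al. [2026] give a version with weighted constraints. Whether a polynomial time algorithm achieves $\Delta-1$ with two-sided bounds is asked in [Egres Open]. Theorem 1.3 shows that for $\Delta=2$ no algorithm can do so at the cost of the linear program. It does not exclude an algorithm that competes only with the integer optimum.

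Unsatisfiable formulas built from binary trees are an established source of extremal examples. Gebauer et al. [2016] use them for satisfiability with few occurrences per variable. Kunisky [2021] uses them to prove the lower bound $1+\sqrt2$ on the Komlós constant, and shows that his bound is optimal for such formulas. Section 4 follows the same plan. The weights are constrained differently here, and the formula must also be realized by the vertex degrees of a graph. Turning one unsatisfiable instance into a hardness proof is an idea of Kratochvíl et al. [1993].

### 1.3. Organization

Section 2 describes the graphs used in all of our examples. Section 3 proves the golden ratio bound by forcing alone. Section 4 adds branching, proves Theorem 1.2, and shows that tree formulas give nothing more. Section 5 proves Theorem 1.3.

## 2. EAR INSTANCES

An *ear instance* is a graph, with costs $c$ and values $x$, built in three stages.

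(1) Start with two disjoint paths, the *rails*, whose edges have cost $0$ and value $1$. Join the two rails by edges called *rungs*. The rungs have cost $1$ and nonnegative values that sum to $1$.

(2) Add *ears* one at a time. The $i$-th ear is a path $p,r,r',p'$, where $p,p'$ are existing vertices and $r,r'$ are new. The middle edge $rr'$ has cost $0$ and value $1$. The *outer* edges $pr$ and $p'r'$ have cost $i+1$ and nonnegative values that sum to $1$.

(3) Attach any number of leaves, by edges of cost $0$ and value $1$.

LEMMA 2.1. *The minimum spanning trees of an ear instance are exactly the sets that consist of all edges of cost zero, one rung, and one outer edge of each ear. The point $x$ is a convex combination of these trees.*

PROOF. Consider Kruskal's algorithm with arbitrary tie-breaking. The edges of cost zero form a forest, with one component for each rail and one for each ear. Every rung joins the two rails, so exactly one rung is taken. When cost $i+1$ is reached, the rails and the first $i-1$ ears form one component. Both outer edges of the $i$-th ear join this component to the component of that ear, so exactly one of them is taken.

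For the second statement, make these choices independently, with probabilities given by $x$. The expected incidence vector is $x$. □

We usually specify $y=1-x$ in place of $x$. The $y$-values of the two outer edges of an ear also sum to $1$, and edges of cost zero have $y$-value $0$. A vertex $v$ is *full* in $T$ if $\delta(v)\subseteq T$. In that case

$$d_T(v)=x(\delta(v))+y(\delta(v)).$$

The *$k$-ladder* has two rails with $k$ vertices each. Corresponding vertices are joined by $k$ rungs, each with $x$-value $1/k$.

## 3. A GOLDEN RATIO LOWER BOUND

This section illustrates forcing. Let $\varphi=(1+\sqrt5)/2$.

THEOREM 3.1. *For every $t\in(1,\varphi)$, there is an ear instance in which every minimum spanning tree has a full vertex of weight at least $t$.*

PROOF. Let $\gamma=t-1<1/\varphi$, and choose $k$ with $1-1/k>\varphi\gamma$. Define

$$\beta_{-1}=0,\qquad \beta_0=1-1/k,\qquad \beta_i=\beta_{i-1}+\beta_{i-2}-\gamma .$$

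The quantity $L_i=\varphi\beta_i+\beta_{i-1}-\varphi^2\gamma$ satisfies $L_0>0$ and $L_{i+1}=\varphi L_i$. Hence some $\beta_i$ is at least $1$. All terms are nonnegative, since inductively

$$\beta_{i+1}\ge\beta_i+\beta_{i-1}/\varphi-\gamma>(\varphi-1)\gamma .$$

Start with the $k$-ladder. For each rung $v_1v_2$, and for $i=1,2,\dots$, do the following. If $\beta_i\ge1$, stop. Otherwise add the ear $v_i,z_i,v_{i+2},v_{i+1}$ with

$$y(v_iz_i)=1-\beta_i,\qquad y(v_{i+1}v_{i+2})=\beta_i .$$

Before step $i$, the vertex $v_i$ has weight $\beta_{i-2}+\beta_{i-1}=\beta_i+\gamma$. In either case its final weight is at least $t$.

A minimum spanning tree $T$ contains some rung $v_1v_2$. Take the largest $i$ such that $T$ contains the path $v_1,\dots,v_{i+1}$. Either the construction stopped at step $i$, or $T$ omits $v_{i+1}v_{i+2}$ and hence contains $v_iz_i$. In both cases $v_i$ is full. □

## 4. A 7/4 LOWER BOUND

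### 4.1. Construction

Fix an integer $k\ge\max\{4,1/\varepsilon\}$, and let $t=7/4-1/k$. The construction is given in Figure 1. Certain edges are declared to be *sites*, and each site has a *level*. Step (2b) is branching and Step (2c) is forcing.

```
Ear Construction
(1) Start with the k-ladder. Every rung is a site of level 0.
(2) While there is an unprocessed site uv, say of level j:
    (a) Mark u and v. Let a and b be their current weights, and set
            q_u = 1/2 - (a-b)/3,      q_v = 1/2 + (a-b)/3.
    (b) Add the ear u, u', v', v with y(uu') = q_u and y(vv') = q_v.
    (c) For each p in {u, v}, let r_p = q_p/2 - j/k. If r_p > 0,
        add the ear p, z_p, p'', p' with
            y(p z_p) = r_p,           y(p'p'') = 1 - r_p,
        and declare p'p'' a site of level j+1.
(3) Attach leaves to each marked vertex until its degree is B+2.
```

Fig. 1. The construction for Theorem 1.2

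Distinct sites have no common endpoint. After a site is declared, its endpoints receive edges only when that site is processed and in Step (3). They have degree at most three when the site is declared, and gain at most two edges when it is processed. So Step (3) is possible for $B\ge3$.

The analysis consists of two lemmas. The first shows that the construction is well defined and that all marked vertices are heavy. The second shows that a minimum spanning tree must fill one of them.

LEMMA 4.1. *The construction terminates and produces an ear instance in which every marked vertex has weight at least $t$.*

PROOF. We claim that when a site of level $j$ is declared, the weights $a,b$ of its endpoints satisfy

$$a+b=2+\frac{2(j-1)}{k},\qquad |a-b|\le\frac34. \tag{1}$$

A rung has $a=b=1-1/k$, so (1) holds at level $0$.

Suppose that (1) holds for the site $uv$. Then $q_u,q_v\in[1/4,3/4]$ and $q_u+q_v=1$, so the ear in Step (2b) is valid. Since $a-b=3(1/2-q_u)$, the weight of $u$ after that step is

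$$a+q_u=\frac{a+b}{2}+\frac32\Big(\frac12-q_u\Big)+q_u=\frac74+\frac{j-1}{k}-\frac{q_u}{2}=t-r_u .$$

By symmetry, the weight of $v$ is $t-r_v$.

Let $p\in\{u,v\}$. If $r_p\le0$, then $p$ already has weight at least $t$. Otherwise $0<r_p\le3/8$, so the ear in Step (2c) is valid, and it raises the weight of $p$ to exactly $t$. The endpoints $p'$ and $p''$ of the new site have weights $q_p+1-r_p$ and $1-r_p$. Their difference is $q_p\le3/4$, and their sum is

$$2+q_p-2r_p=2+\frac{2j}{k}.$$

This proves (1) at level $j+1$.

Finally, $r_p\le3/8-j/k$, so a site of level $j\ge3k/8$ creates no new site. Every other site creates at most two. Hence the construction terminates. □

LEMMA 4.2. *Every minimum spanning tree $T$ that contains a site of level $0$ has a full marked vertex.*

PROOF. Call a site *active* if $T$ contains every edge that was incident to its endpoints when it was declared. By Lemma 2.1, $T$ contains all edges of cost zero. So the site of level $0$ in $T$ is active.

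Let $uv$ be an active site of maximum level. The tree contains one of $uu'$ and $vv'$, say $uu'$. If $r_u\le0$, or if $uz_u\in T$, then $u$ is full and we are done.

Otherwise $T$ contains the other outer edge $u'u''$ of the ear added for $u$ in Step (2c). When the site $u'u''$ was declared, the edges at its endpoints were $uu'$, $u'u''$, and the middle edges $u'v'$ and $z_uu''$. All four are in $T$. Thus $u'u''$ is active, contrary to the choice of $uv$. □

**Proof of Theorem 1.2:** By Lemma 2.1, $x$ is a convex combination of minimum spanning trees. Unmarked vertices have degree at most two. By Lemma 4.1, every marked vertex $v$ satisfies

$$x(\delta(v))=B+2-y(\delta(v))\le B+\frac14+\frac1k .$$

This proves (1). Every minimum spanning tree contains a rung, so (2) follows from Lemma 4.2.

Each ear joins the endpoints of an existing edge, namely $uv$ or $pp'$. The whole graph, including the ladder, is therefore obtained from one edge by gluing $4$-cycles along edges and attaching leaves. It is bipartite and has treewidth two, that is, it is series-parallel.

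It remains to prove hardness. Run the construction without declaring the last rung of the ladder a site. Let $w$ be an endpoint of that rung, and attach $B-3$ leaves to $w$. Call the resulting ear instance $G^\circ$; its size is a constant. The vertex $w$ has degree $B-1$ in $G^\circ$, and $x(\delta(w))=B-2+1/k$.

By Lemma 4.2, a minimum spanning tree of $G^\circ$ with degrees at most $B+1$ must use the last rung. It then has degree exactly $B-1$ at $w$. Such a tree exists: take the last rung, every edge $pz_p$, and either outer edge of each branching ear. This tree contains no site, so it omits an edge at every marked vertex.

We reduce from Hamiltonian Path. Given a graph $H$, use linear programming to find a fractional spanning tree of $H$ with degrees at most two. If there is none, then $H$ has no Hamiltonian path, and we output the instance of Figure 1. Otherwise, give the edges of $H$ cost zero, and identify each vertex of $H$ with the vertex $w$ of its own copy of $G^\circ$.

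The minimum spanning trees of the new graph are the unions of a spanning tree of $H$ with a minimum spanning tree of each copy. The combined fractional point satisfies (1), since its degrees at the identified vertices are at most $B+1/k$. A minimum spanning tree with degrees at most $B+1$ exists if and only if $H$ has a spanning tree with degrees at most two. □

### 4.2. The Limit of Tree Formulas

*Definition 4.3.* The formula that consists of one empty clause is a *tree formula*. Let $F_1,F_2$ be tree formulas on disjoint sets of variables, and let $z$ be a new variable. Add $z$ to at most two clauses of $F_1$ and $\bar z$ to at most two clauses of $F_2$. The union of the two resulting formulas is again a tree formula. A *weighting* gives the literals nonnegative weights with $y(z)+y(\bar z)=1$. The weight $y(C)$ of a clause is the sum of the weights of its literals.

Davydov et al. [1998] showed that every minimal unsatisfiable formula with one more clause than variables arises from this recursion, without the restriction to two clauses. So Definition 4.3 covers all such formulas in which each literal occurs at most twice.

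The part of Figure 1 that grows from one rung is a tree formula. Its variables are the ears, a literal says that a given outer edge is absent, and its clauses are the marked vertices. The rung contributes an additional weight of at most one to two of the clauses. The next theorem shows that no other tree formula or weighting does better.

THEOREM 4.4. *Take any weighted tree formula, and increase the weights of at most two clauses by at most one each. Then some clause still has weight less than $7/4$.*

PROOF. The *shortfall* of a clause $C$ is $\max\{0,\,7/4-y(C)\}$. For a weighted formula $F$, let $D(F)$ be the sum of the shortfalls and let $d(F)\le7/4$ be the largest one. Define

$$\Phi(F)=D(F)+\max\{0,\,d(F)-3/2\}.$$

We show by induction that every weighted tree formula satisfies

$$d(F)=7/4\quad\text{or}\quad\Phi(F)\ge9/4. \tag{2}$$

This suffices, because a counterexample to the theorem would have $d(F)\le1$ and $\Phi(F)=D(F)\le2$.

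The empty clause has shortfall $7/4$. Now suppose that $F$ satisfies (2), and that $F'$ is obtained by adding a literal of weight $p$ to at most two of its clauses. Then

$$D(F')\ge D(F)-2p,\qquad D(F')\ge d(F')\ge d(F)-p. \tag{3}$$

It follows that

$$D(F')\ge\min\Big\{\frac74-p,\ \ \frac{15}8-\frac{3p}2,\ \ \frac94-2p\Big\}. \tag{4}$$

Indeed, if $d(F)=7/4$, we get the first term. If $d(F)\le3/2$, then $D(F)\ge9/4$ and we get the third term. In the remaining case $D(F)+d(F)\ge15/4$, and averaging the two bounds in (3) gives the second term.

We also have

$$\Phi(F')\ge2-2p. \tag{5}$$

If $d(F)=7/4$, this follows from $\Phi(F')\ge2d(F')-3/2$. Otherwise $\Phi(F)\ge9/4$ implies $D(F)\ge2$, and it follows from (3).

For the induction step, let $F=F_1'\cup F_2'$, where the new literals have weights $p$ and $1-p$ respectively. By symmetry we may assume $p\le1/2$.

If $p\ge1/4$, both weights lie in $[1/4,3/4]$, where the minimum in (4) is the second term. Hence $D(F)\ge15/4-3/2=9/4$.

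If $p<1/4$, the minimum in (4) for the weight $1-p$ is the third term, so $D(F_2')\ge1/4+2p$. Together with (5), this gives $\Phi(F)\ge\Phi(F_1')+D(F_2')\ge9/4$. □

## 5. UPPER AND LOWER DEGREE BOUNDS

In this section we prove Theorem 1.3. We first give the example for a partition matroid, and then realize it as an ear instance.

### 5.1. A Partition Matroid

Take nine pairs $\{e_i,\bar e_i\}$ with the following values.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $94\,x(e_i)$ | 1 | 47 | 48 | 2 | 50 | 52 | 54 | 16 | 28 |
| $94\,x(\bar e_i)$ | 93 | 47 | 46 | 92 | 44 | 42 | 40 | 78 | 66 |

Define eight sets as follows. The last column names an outcome in which the number of chosen elements differs from $x(S_j)$ by two.

| $j$ | $S_j$ | $x(S_j)$ | error two if |
|---|---|---|---|
| 1 | $e_1,\ e_2,\ \bar e_3$ | 1 | all are chosen |
| 2 | $\bar e_1,\ \bar e_2,\ \bar e_3,\ e_4$ | 2 | none is chosen |
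| 3 | $e_3,\ e_4,\ \bar e_5$ | 1 | all are chosen |
| 4 | $\bar e_4,\ \bar e_5,\ e_6$ | 2 | none is chosen |
| 5 | $\bar e_4,\ \bar e_6,\ e_7$ | 2 | none is chosen |
| 6 | $e_3,\ e_5,\ e_6,\ e_7,\ \bar e_8$ | 3 | all are chosen |
| 7 | $\bar e_6,\ \bar e_7,\ \bar e_8,\ e_9$ | 2 | none is chosen |
| 8 | $e_5,\ e_8,\ e_9$ | 1 | all are chosen |

For $3\le i\le9$, add a new pair $\{e_i',\bar e_i'\}$ with the same values as $\{e_i,\bar e_i\}$. The first two pairs are shared, with the second one reversed:

$$e_1'=e_1,\qquad \bar e_1'=\bar e_1,\qquad e_2'=\bar e_2,\qquad \bar e_2'=e_2 .$$

Define $S_1',\dots,S_8'$ by priming every element in the table. Then $x(S_j')=x(S_j)$. Each element of the first two pairs appears once in the table, and every other element appears at most twice. So each element lies in at most two of the sixteen sets.

A basis consists of one element from each of the sixteen pairs. The point $x$ lies in the base polytope.

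LEMMA 5.1. *Every basis $T$ that contains $e_1$ has $\big||T\cap S|-x(S)\big|\ge2$ for one of the sixteen sets $S$.*

PROOF. The basis contains $e_2$ or $e_2'$, and by symmetry we may assume $e_2\in T$. Suppose that none of the outcomes in the last column occurs.

Then $S_1$ excludes $\bar e_3$, so $e_3\in T$. The first three elements of $S_2$ are now absent, so $e_4\in T$. In the same way, $S_3,S_4,S_5,S_6,S_7$ force $e_5,e_6,e_7,e_8,e_9$, in this order. But then $S_8\subseteq T$, a contradiction. □

### 5.2. Bounds on Pairs of Vertices

Take the rails $a_0,a_1,a_2,a_3,a_4$ and $a_0',a_1',a_2',a_3',a_4'$, with the two rungs $e_1=a_1a_1'$ and $\bar e_1=a_2a_2'$. Add the ear $a_1,b_2',b_2,a_1'$, with outer edges $e_2=a_1b_2'$ and $\bar e_2=a_1'b_2$.

Next add seven ears in the order shown below. For each outer edge, the first endpoint already exists and the second is new. Each $*$ stands for a different new vertex.

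| $i$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $e_i$ | $a_3a_6$ | $a_2b_3$ | $a_6a_8$ | $a_4b_6$ | $a_6b_5$ | $a_8\,*$ | $a_7b_8$ |
| $\bar e_i$ | $a_2b_1$ | $a_4a_5$ | $a_3b_4$ | $a_5a_7$ | $a_7\,*$ | $a_6b_7$ | $a_0\,*$ |

Finally add the seven primed copies of these ears. With the values from Section 5.1, this is an ear instance on $10+2\cdot15=40$ vertices.

**Proof of Theorem 1.3:** For (1), give $\bar e_1$ cost one and all other elements cost zero. Then $c(x)=93/94$, so every basis of cost at most $c(x)$ contains $e_1$, and Lemma 5.1 applies.

For (2), use the pairs $\{a_j,b_j\}$ and $\{a_j',b_j'\}$ for $1\le j\le8$. By the table, no edge joins $a_j$ to $b_j$, and the edges of fractional value at these two vertices are exactly those of $S_j$. The same holds with primes. All other edges in these cuts have cost zero and value one. In particular, each cut has an integral value.

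Let $M$ be the cost of a minimum spanning tree under the integer costs of Section 2. Lower the cost of $e_1$ by $1/2$, so that the new cost of $x$ is $M-1/188$. A tree that was not minimum now costs at least $M+1/2$. A tree that was minimum and omits $e_1$ still costs $M$.

Hence a tree of cost at most $c(x)$ has the form given in Lemma 2.1 and contains $e_1$. Its error on each cut equals its error on the corresponding set $S_j$ or $S_j'$, and Lemma 5.1 applies again. □

### 5.3. Tightness

The matching upper bound is the counting argument of Király et al. [2012], with the observation that the discarded constraint can be taken to be tight. We include it for completeness.

LEMMA 5.2. *Let $x$ be a point in the base polytope of a matroid, and let $\mathcal S$ be a family of sets with each element in at most two of them. Suppose $A_S\le x(S)\le B_S$ for all $S\in\mathcal S$, where $A_S,B_S$ are integers. Then for any costs $c$, there is a basis $T$ with $c(T)\le c(x)$ and $A_S-2\le|T\cap S|\le B_S+2$ for all $S\in\mathcal S$.*

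PROOF. Take an optimal extreme point $x^*$ of the linear program. Fix its integral coordinates by deletion and contraction, and let $F$ be the set of remaining elements. If $F$ is empty, we are done.

Otherwise, standard uncrossing gives a chain $\mathcal L$ of subsets of $F$ with tight rank constraints, and a family $\mathcal X\subseteq\mathcal S$ of sets with a tight bound, such that $|\mathcal L|+|\mathcal X|=|F|$ and the characteristic vectors on $F$ are linearly independent. The first set of the chain and each successive difference have positive integral value, and so contain at least two elements. Thus $|\mathcal L|\le|F|/2$, with equality only if $F\in\mathcal L$.

Suppose that every set in $\mathcal X$ has at least four elements in $F$. Then $|\mathcal X|\le|F|/2$, so both inequalities are equalities, and each element of $F$ lies in two sets of $\mathcal X$. The vectors of $\mathcal X$ then sum to twice the vector of $F\in\mathcal L$, contradicting independence.

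So some $S\in\mathcal X$ has $1\le|S\cap F|\le3$. The value $x^*(S\cap F)$ is an integer, and hence is $1$ or $2$. Any rounding of $F$ changes it by at most two. Remove both bounds on $S$ and repeat. The optimal cost never increases. □

## 6. CONCLUDING REMARKS AND OPEN QUESTIONS

We have shown that the additive degree error $\rho$ of cost-preserving rounding lies between $7/4$ and $2$. The main open question is whether $\rho=7/4$. By Theorem 4.4, a better lower bound cannot come from substituting another tree formula into our construction.

Theorem 1.2 needs $B\ge3$, and its proof uses costs to restrict the available trees. It would be interesting to find the right constants for $B=2$, and for graphs without costs. Finally, Theorem 1.3 leaves open whether a stronger relaxation can give two-sided error one for matroids with $\Delta=2$, at the cost of the integer optimum.

## REFERENCES

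BANSAL, N., KHANDEKAR, R., AND NAGARAJAN, V. 2008. Additive guarantees for degree bounded directed network design. In *STOC*. 769–778.

BÉRCZI, K., LIU, S., REIS, V., AND TARNAWSKI, J. 2026. Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983.

DAVYDOV, G., DAVYDOVA, I., AND KLEINE BÜNING, H. 1998. An efficient algorithm for the minimal unsatisfiability problem for a subclass of CNF. *Annals of Mathematics and Artificial Intelligence 23*, 229–245.

EGRES OPEN. Bounded degree matroid basis. Open problem collection of the Egerváry Research Group, Budapest.

FÜRER, M. AND RAGHAVACHARI, B. 1994. Approximating the minimum-degree Steiner tree to within one of optimal. *Journal of Algorithms 17,* 3, 409–423.

GEBAUER, H., SZABÓ, T., AND TARDOS, G. 2016. The local lemma is asymptotically tight for SAT. *Journal of the ACM 63,* 5.

GOEMANS, M. X. 2006. Minimum bounded degree spanning trees. In *FOCS*. 273–282.

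KIRÁLY, T., LAU, L. C., AND SINGH, M. 2012. Degree bounded matroids and submodular flows. *Combinatorica 32,* 6, 703–720.

KRATOCHVÍL, J., SAVICKÝ, P., AND TUZA, Z. 1993. One more occurrence of variables makes satisfiability jump from trivial to NP-complete. *SIAM Journal on Computing 22,* 1, 203–210.

KUNISKY, D. 2021. The discrepancy of unsatisfiable matrices and a lower bound for the Komlós conjecture constant. arXiv:2111.02974.

SINGH, M. AND LAU, L. C. 2015. Approximating minimum bounded degree spanning trees to within one of optimal. *Journal of the ACM 62,* 1.

WDOWINSKI, R. 2024. Bounded degree graphs and hypergraphs with no full rainbow matchings. arXiv preprint.
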